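# The Price of Independence in Fair Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Becker, D'Angelo, Ghobadi and Gilbert introduced two randomized versions of maximin influence maximization. The set-based version allows any lottery over seed sets, while the node-based version requires every node to flip its own coin. At equal budgets, the two optima differ by a factor of at most $e/(e-1)$. We ask how much additional budget independent coins need in order to lose nothing.

For $m$ communities and budgets that hold in expectation, we show that the worst-case factor is $\sqrt{\pi\ln m}\pm O(\ln\ln m)$. The upper bound holds for arbitrary non-negative monotone submodular objectives. It comes from a procedure that converts a given lottery without looking at the network. The lower bound uses directed Independent Cascade networks and holds for every integer budget. For budget one, the same leading term is necessary even when every node is its own community.

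Up to the same additive error, we determine the factor when the nodes share a bounded amount of randomness or when a relative loss $\varepsilon$ is tolerated. For $\varepsilon=e^{-s\sqrt{\ln m}}$ with $s>0$ fixed, scaling up the marginals is asymptotically optimal if and only if $s\le\sqrt2$. We also show that the factor $e/(e-1)$ is tight, which settles a question of Becker et al.

## 1 Introduction

An agency that spreads health or financial information through a social network can usually contact only a few people directly. Influence maximization [12] asks how to choose these seeds. If the agency must serve several communities, a natural goal is to maximize the expected coverage of the worst-off one [9, 14]. A fixed seed set can be very poor for this purpose. On $m$ isolated nodes, one random seed reaches everybody with probability $1/m$, while every fixed set of fewer than $m$ seeds leaves somebody out.

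Becker et al. [2] therefore study random seed sets of expected size $k$. In their *set-based* problem the distribution is arbitrary. In their *node-based* problem every node becomes a seed independently. A node-based strategy consists of one number per person, and carrying it out needs no coordination. Becker et al. show that the worst-case ratio of the two optima lies between $5/4$ and $e/(e-1)$.

This ratio lets the worst-off community pay for independence. We let the agency pay instead:

> *By what factor must the budget grow so that independent coins are as fair as the best lottery?*

Scaling up the marginals of the lottery by a factor $\beta$ recovers a $1-e^{-\beta}$ fraction of its value. This standard argument gives no finite answer to the question.

An informal example indicates what to expect. There are $r$ broadcasters and many large communities, each of which listens to all but $h\ll r$ of the broadcasters. One uniformly random broadcaster reaches each community with probability $1-h/r$. Independent coins can match this in two obvious ways. They can fix $h+1$ broadcasters. Or they can seed each broadcaster with probability $\beta/r$, which requires $\beta\approx\ln(r/h)$. With one community for each set of $h$ ignored broadcasters, we have $\ln m\approx h\ln(r/h)$. Hence both options can cost about $\sqrt{\ln m}$. We will see that the worst instances superimpose this example for all values of $h$, and that the best strategies interpolate between the two options.

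**Our Contribution.** In Section 2 we define the *budget overhead* of independence. The definition also allows a relative loss $\varepsilon$ and a public random signal with $R$ values. Our main result, Theorem 2.2, determines the worst-case overhead for all $k$, $m$, $R$ and $\varepsilon$, up to an additive $O(\ln\ln m)$. Without loss and without a signal, the overhead is $\sqrt{\pi\ln m}$ up to this error.

Section 3 contains the lower bounds, all on directed Independent Cascade networks. We first show that the guarantee $1-e^{-\beta}$ is tight for every constant $\beta\ge 1$. The case $\beta=1$ closes the gap left in [2]. We then prove the general bound.

In Section 4 we convert a given lottery into independent coins. The main step samples about $\ln m$ sets from the lottery and keeps each node of the $i$-th sample with probability about $1-m^{-1/i^2}$. The conversion preserves the coverage of every community, and not only the minimum.

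In Section 5 we evaluate the resulting trade-offs. A signal of $o(\sqrt{\ln m})$ bits does not change the leading term of the overhead. If a loss is tolerated, plain scaling is optimal up to the additive error until $\ln(1/\varepsilon)$ reaches $\sqrt{2\ln m}$.

**Further Related Work.** The guarantee $1-e^{-\beta}$ follows from the Poisson argument of Calinescu et al. [5]. For $\beta=1$ it is the correlation gap bound [1, 15] used in [2]. The correlation gap is known to be tight [1], and Ramachandra [13] recently showed that it remains tight under pairwise independence. These results compare distributions with the same marginals. They give no lower bound in our setting, because a node-based strategy may change the marginals. For instance, the usual tight example $\min\{|S|,1\}$ is solved optimally by one fixed seed. Under demographic parity constraints, the ratio between the set-based and the node-based optimum is unbounded [3].

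Budget augmentation is a common tool in robust submodular optimization. Krause et al. [11] and He and Kempe [10] use a logarithmic overhead to compete efficiently with the best deterministic set. Their overhead overcomes a computational obstacle, whereas ours is necessary even with unlimited computation. The loss in value caused by independent randomization has also been studied for teams in zero-sum games [4].

We use two known tools, a sampling inequality of Feige et al. [7] and the majorization argument of Hardy, Littlewood and Pólya [8], and we include their short proofs. We are not aware of earlier work on matching a lottery without loss by a product distribution.

## 2 Preliminaries

### 2.1 Seeding Strategies

Let $G$ be a directed network on a node set $V$, with diffusion according to the Triggering model [12]. A special case is the *Independent Cascade* (IC) model. There, each arc is live independently with probability equal to its weight, and the seeds reach all nodes to which they have a live path. Let $\sigma_v(S)$ be the probability that the seed set $S$ reaches $v$. For a community $\emptyset\ne C\subseteq V$, let $\sigma_C(S)=\frac1{|C|}\sum_{v\in C}\sigma_v(S)$. These functions are non-negative, monotone and submodular [12].

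A *lottery* is a distribution $p$ on subsets of $V$, and $\mathcal P_k$ is the set of lotteries of expected size at most $k$. A *node-based strategy* is a vector $x\in[0,1]^V$. It selects each $v$ independently with probability $x_v$, and its size is $|x|=\sum_v x_v$. For a set function $f$, we write $f(p)$ and $f(x)$ for the expected values. For a family $\mathcal C$ of communities and a real $k>0$, let
$$\operatorname{opt}_{\mathcal P}(G,\mathcal C,k)=\max_{p\in\mathcal P_k}\min_{C\in\mathcal C}\sigma_C(p),\qquad \operatorname{opt}_{\mathcal X}(G,\mathcal C,k)=\max_{|x|\le k}\min_{C\in\mathcal C}\sigma_C(x).$$

**Shared Randomness.** An *$R$-mixture* $\mu$ consists of node-based strategies $x^1,\dots,x^R$ and a probability vector $\omega$. A public signal $s\sim\omega$ is drawn, and then $x^s$ is played. We set $|\mu|=\sum_s\omega_s|x^s|$ and $f(\mu)=\sum_s\omega_sf(x^s)$. The case $R=1$ is the node-based problem.

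**From Sets to Coins.** Throughout, $\varphi(a)=1-e^{-a}$ and $\varphi(\infty)=1$.

**Lemma 2.1.** *Let $A_1,\dots,A_N\subseteq V$ have rates $\alpha_1,\dots,\alpha_N\in[0,\infty]$, and let $x_v=\varphi(\sum_{i:v\in A_i}\alpha_i)$. Then $|x|\le\sum_i\varphi(\alpha_i)|A_i|$. Moreover, every non-negative monotone submodular $f$ satisfies*
$$f(x)\ge\int_0^\infty\varphi\Big(\sum_{i:f(A_i)>z}\alpha_i\Big)\,dz.$$

*Proof.* A sample from $x$ is distributed as a union of independent sets $A_i'$, where $A_i'$ keeps each element of $A_i$ independently with probability $q_i=\varphi(\alpha_i)$. This gives the size bound.

Fix a set $B$ and add the elements of $A_i'$ to it in a fixed order. By submodularity, each of them gains at least as much as it does when all of $A_i$ is added in that order. Hence $\mathbb E f(B\cup A_i')\ge(1-q_i)f(B)+q_if(B\cup A_i)$, as in [7].

We may therefore replace the sets $A_i'$, one at a time, by independent sets that equal $A_i$ with probability $q_i$ and are empty otherwise. This does not increase the expected value of the union. By monotonicity, the new union has value above $z$ whenever some $A_i$ with $f(A_i)>z$ is selected. Integrating over $z$ gives the claim. ∎

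Let $p\in\mathcal P_k$ and give every set $S$ the rate $\beta p_S$. Then $|x|\le\beta k$, and the concavity of $\varphi$ gives $f(x)\ge\varphi(\beta)f(p)$. This recovers the known bound
$$\operatorname{opt}_{\mathcal X}(G,\mathcal C,\beta k)\ge(1-e^{-\beta})\operatorname{opt}_{\mathcal P}(G,\mathcal C,k).\tag{1}$$

### 2.2 The Budget Overhead

Let $\beta_k(m,R,\varepsilon)$ be the infimum of all $\beta$ with the following property. For every network $G$ and every family $\mathcal C$ of at most $m$ communities, some $R$-mixture $\mu$ satisfies
$$|\mu|\le\beta k\qquad\text{and}\qquad\min_{C\in\mathcal C}\sigma_C(\mu)\ge(1-\varepsilon)\operatorname{opt}_{\mathcal P}(G,\mathcal C,k).$$

We express this quantity through a problem in one dimension. A *profile* is a non-increasing function $a:(0,\infty)\to[0,\infty]$. Its *cost* is $c(a)=\int_0^\infty\varphi(a(t))\,dt$, and its *tail* is $T_a(h)=\int_h^\infty a(t)\,dt$. For $\lambda>0$, $b\ge0$ and $d\in(0,\infty]$, the profile is *$(\lambda,b,d)$-feasible* if
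$$T_a(h)\ge\min\{\lambda/h,\,d\}-b\qquad\text{for all }h>0.\tag{2}$$
Let $\Psi(\lambda,b,d)$ be the infimum of the costs of feasible profiles. We read $\ln(1/0)$ and $\lambda/0$ as $\infty$.

**Theorem 2.2.** *For all integers $k,R\ge1$ and $m\ge3$ and all $\varepsilon\in[0,1)$,*
$$\beta_k(m,R,\varepsilon)=\Psi\big(\ln m,\ \ln R,\ \ln(1/\varepsilon)\big)\pm O(\ln\ln m).$$
*The hidden constant is absolute.*

**Corollary 2.3.** *The following hold for every integer $k\ge 1$, up to an additive $O(\ln\ln m)$.*

1. $\beta_k(m,1,0)=\sqrt{\pi\ln m}$.
2. $\beta_k(m,R,0)=\int_0^{\ln m/\ln R}\big(1-m^{-1/t^2}\big)\,dt$.
3. *For $s>0$, we have $\beta_k(m,1,e^{-s\sqrt{\ln m}})=\psi(s)\sqrt{\ln m}$, where $\psi(s)=\Psi(1,0,s)$. Here $\psi(s)=s$ for $s\le\sqrt2$, $\psi(s)<s$ for $s>\sqrt2$, and $\psi(s)\to\sqrt\pi$ as $s\to\infty$.*

Sections 3 and 4 prove the two directions of the theorem, and Section 5 proves the corollary. Both directions use that $\Psi$ is stable under small changes.

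**Lemma 2.4.**

1. *The profile $\lambda/t^2$ is $(\lambda,b,d)$-feasible and has cost $\sqrt{\pi\lambda}$. Hence $\Psi(\lambda,b,d)\le\sqrt{\pi\lambda}$.*
2. *If $\lambda'\ge\lambda$, then $\Psi(\lambda',b,d)\le\Psi(\lambda,b,d)+(\lambda'-\lambda)\sqrt{\pi/\lambda}$.*
3. *Let $h_0,\Delta>0$. If a profile $a$ satisfies $T_a(h)\ge\min\{\lambda/h,d\}-b-\Delta$ for all $h\ge h_0$, then $\Psi(\lambda,b,d)\le c(a)+h_0+2\Delta$.*

*Proof.* (1) The tail is $\lambda/h$. Integration by parts and the substitution $w=\sqrt\lambda/t$ give
$$\int_0^\infty\big(1-e^{-\lambda/t^2}\big)dt=\int_0^\infty\frac{2\lambda}{t^2}e^{-\lambda/t^2}dt=2\sqrt\lambda\int_0^\infty e^{-w^2}dw=\sqrt{\pi\lambda}.$$

(2) Let $\theta=\lambda'/\lambda$ and let $a$ be $(\lambda,b,d)$-feasible. The profile $a(t/\theta)$ has cost $\theta c(a)$ and tail $\theta T_a(h/\theta)\ge T_a(h/\theta)$, so it is $(\lambda',b,d)$-feasible. Thus $\Psi(\lambda',b,d)\le\theta\Psi(\lambda,b,d)$, and the claim follows from part 1.

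(3) Let $u=\lambda/\Delta$ and $g(t)=2\Delta u/(u+t)^2$. Then $\int_0^\infty g=2\Delta$ and $T_g(h)=2\Delta u/(u+h)\ge\min\{\Delta,\lambda/h\}$. Hence $a+g$ satisfies (2) for all $h\ge h_0$. Raising it to $\infty$ on $(0,h_0]$ makes it feasible. Since $\varphi$ is 1-Lipschitz and at most 1, the two changes add at most $2\Delta+h_0$ to the cost. ∎

## 3 Lower Bounds

All our lower bounds use one family of IC networks. Its parameters are integers $k,M\ge1$ and $r\ge2$, and a non-empty family $\mathcal H$ of sets $H\subseteq[r]$ with $1\le|H|\le r/2$. We write $\eta_H=|H|/r$.

The *sources* are the pairs $(j,i)\in[r]\times[k]$, and $\{j\}\times[k]$ is called *block* $j$. For every $H\in\mathcal H$ and every vector $\iota\in[k]^r$, we add $M$ pairs of nodes, each consisting of a *relay* and a *leaf*. The relay has an incoming arc of weight 1 from $(j,\iota_j)$ for every $j\notin H$. It has one outgoing arc, which leads to its leaf and has weight $1/(r-|H|)$. The community $C_H$ consists of the $Mk^r$ leaves that belong to $H$.

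For $x\in[0,1]^V$, let $\bar x_j$ be the average of $x$ over block $j$.

**Lemma 3.1.** *Some lottery in $\mathcal P_k$ reaches every node with probability at least $1/r$. On the other hand, every $x\in[0,1]^V$ and every $H\in\mathcal H$ satisfy*
$$r\,\sigma_{C_H}(x)\le\frac{1-\prod_{j\notin H}(1-\bar x_j)}{1-\eta_H}+\frac{r|x|}{Mk}.$$

*Proof.* Seed a uniformly random block. This reaches a source with probability $1/r$, a relay of $H$ with probability $1-\eta_H\ge1/2$, and a leaf with probability $1/r$.

Under $x$, a leaf of $H$ with vector $\iota$ can be reached in two ways. First, the leaf or its relay can be a seed. Averaged over $C_H$, this has probability at most $|x|/(Mk^r)\le|x|/(Mk)$. Second, it can be reached from a source, which has probability $\big(1-\prod_{j\notin H}(1-x_{(j,\iota_j)})\big)/(r-|H|)$. The average of the product over $\iota\in[k]^r$ is $\prod_{j\notin H}(1-\bar x_j)$. ∎

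Some leaf of $C_H$ is covered no better than the average. Upper bounds on $\min_H\sigma_{C_H}$ therefore also apply to the *singleton structure*, in which every node is its own community.

### 3.1 Constant Overhead

**Theorem 3.2.** *For every $\beta\ge1$, the factor $1-e^{-\beta}$ in (1) is best possible, even in the IC model with $k=1$ and the singleton structure. In particular, the supremum of $\operatorname{opt}_{\mathcal P}/\operatorname{opt}_{\mathcal X}$ at equal budgets is $e/(e-1)$.*

*Proof.* Take an integer $h>\beta$. Let $k=1$, $r=h^2$ and $M=h^3$, and let $\mathcal H$ consist of all $h$-subsets of $[r]$.

Given $x$ with $|x|\le\beta$, let $H$ index the $h$ largest values $\bar x_j$. All other values are at most $\beta/h$. Since $-\ln(1-q)\le q/(1-q)$, we get $\prod_{j\notin H}(1-\bar x_j)\ge e^{-\beta/(1-\beta/h)}$. Lemma 3.1 now yields
$$\frac{\operatorname{opt}_{\mathcal X}(G,\mathcal C,\beta)}{\operatorname{opt}_{\mathcal P}(G,\mathcal C,1)}\le\frac{1-e^{-\beta/(1-\beta/h)}}{1-1/h}+\frac\beta h.$$
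The right-hand side tends to $1-e^{-\beta}$ as $h\to\infty$. ∎

### 3.2 General Overhead

We now use many values of $h$ in one network. For each of them, some community ignores the $h$ blocks on which the strategy relies most. This forces a lower bound on the rates of the remaining blocks.

**Lemma 3.3.** *Let $\lambda\ge4$, and let $k\ge1$ and $1\le h_0\le\lambda/3$ be integers. There is a network of the above form with $|\mathcal H|\le\lambda e^\lambda$ and the following property. For all $R\ge1$ and $\varepsilon\in[0,1)$, every $R$-mixture $\mu$ with $\min_H\sigma_{C_H}(\mu)\ge(1-\varepsilon)/r$ satisfies*
$$|\mu|/k\ge\Psi\big(\lambda,\ln R,\ln(1/\varepsilon)\big)-h_0-2-2\ln\big(12(\lambda+1)\big).$$
*For $k=1$, the network has at most $5\lambda^4e^{\lambda+2\lambda/h_0}$ nodes.*

*Proof.* **The network.** Let $N=\lfloor\lambda/3\rfloor$. For each integer $h\in[h_0,N]$, let $q_h$ be the largest power of two that is at most $he^{\lambda/h-1}$. Then $q_h>he^2/2>2h$. Let $r=\max_hq_h$, which is a multiple of every $q_h$, and let $M=\lceil\lambda r^2\rceil$.

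For each $h$, split $[r]$ into $q_h$ equal parts. Let $\mathcal H$ contain every union of $h$ of these parts, and say that these sets have *type* $h$. They have three properties:

- There are $\binom{q_h}h\le(eq_h/h)^h\le e^\lambda$ of them.
- Each satisfies $\eta_H=h/q_h\le2e\cdot e^{-\lambda/h}$.
- Any $h$ elements of $[r]$ lie in one of them.

Hence $|\mathcal H|\le\lambda e^\lambda$. For $k=1$ there are $r+2M|\mathcal H|$ nodes, and $r\le\lambda e^{\lambda/h_0}$ gives the stated bound.

**The constraints.** Write $B=|\mu|/k$, $b=\ln R$, $d=\ln(1/\varepsilon)$ and $\Delta=\ln(12(\lambda+1))$. We may assume $B\le\lambda$, because $\Psi(\lambda,b,d)\le\sqrt{\pi\lambda}\le\lambda$. Define
$$P_H=\sum_s\omega_s\prod_{j\notin H}(1-\bar x^s_j).$$
Average Lemma 3.1 over the signal and use $rB/M\le1/r\le\eta_H$. This gives $1-\varepsilon\le(1-P_H)/(1-\eta_H)+\eta_H$. For $H$ of type $h$, it follows that
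$$P_H\le\varepsilon+2\eta_H\le\varepsilon+4e\cdot e^{-\lambda/h}\le12\,e^{-\min\{\lambda/h,\,d\}}.\tag{3}$$

We have $\sum_s\omega_s\sum_j\bar x^s_j\le B$. By Markov's inequality, the signals with $\sum_j\bar x^s_j\le B+1$ have total probability at least $1/(B+1)$. Fix such a signal $s$ with $\omega_s\ge1/(R(\lambda+1))$.

Let $\alpha_1\ge\dots\ge\alpha_r$ be the numbers $-\ln(1-\bar x^s_j)\in[0,\infty]$ in sorted order. For an integer $h\in[h_0,N]$, choose a set $H$ of type $h$ that contains the blocks corresponding to $\alpha_1,\dots,\alpha_h$. Then
$$\exp\Big(-\sum_{i>h}\alpha_i\Big)\le\prod_{j\notin H}(1-\bar x^s_j)\le P_H/\omega_s.$$
Together with (3), this gives
$$\sum_{i>h}\alpha_i\ge\min\{\lambda/h,d\}-b-\Delta.\tag{4}$$

**The profile.** Put $\alpha_0=\infty$ and $\alpha_i=0$ for $i>r$, and let $a(t)=\alpha_{\lfloor t\rfloor}$. Then $c(a)=1+\sum_j\bar x^s_j\le B+2$.

Since $T_a(h)\ge\sum_{i>\lfloor h\rfloor}\alpha_i$, inequality (4) implies $T_a(h)\ge\min\{\lambda/h,d\}-b-\Delta$ for all real $h\in[h_0,N+1)$. For $h\ge N+1$ the same holds because $\lambda/h<3<\Delta$. Lemma 2.4(3) now gives $\Psi(\lambda,b,d)\le B+2+h_0+2\Delta$. ∎

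**Theorem 3.4.** *The lower bound of Theorem 2.2 holds already for IC networks. Moreover, for all large $n$ there is an IC network with at most $n$ nodes that has the following property for $k=1$ and the singleton structure. Every $R$-mixture of value at least $(1-\varepsilon)\operatorname{opt}_{\mathcal P}$ has size at least*
$$\Psi\big(\ln n,\ln R,\ln(1/\varepsilon)\big)-O\big((\ln n)^{1/4}\big).$$

*Proof.* Lemma 3.1 gives $\operatorname{opt}_{\mathcal P}\ge1/r$ for every community structure, so Lemma 3.3 applies in both cases.

For the first claim we may assume that $m$ is large, since otherwise $\Psi=O(1)$. Take $\lambda=\ln m-\ln\ln m$ and $h_0=1$. Then $|\mathcal H|\le m$, and Lemma 2.4(2) lets us replace $\lambda$ by $\ln m$ at a loss of $o(1)$.

For the second claim take $\lambda=\ln n-3(\ln n)^{3/4}$ and $h_0=\lceil(\ln n)^{1/4}\rceil$. Then $5\lambda^4e^{\lambda+2\lambda/h_0}\le n$ for large $n$. Replacing $\lambda$ by $\ln n$ loses $O((\ln n)^{1/4})$, again by Lemma 2.4(2). ∎

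## 4 The Conversion Algorithm

We are given $p\in\mathcal P_k$ with marginals $y_v=\Pr_{S\sim p}[v\in S]$, together with $R$ and $\varepsilon$. Fix an integer $\lambda\ge20$ and a $(\lambda,\ln R,\ln(1/\varepsilon))$-feasible profile $a$ with $c(a)\le2\sqrt\lambda$. Define
$$\alpha_1=\infty,\qquad\alpha_i=\int_{i-1}^ia(t)\,dt\quad(2\le i\le\lambda),\qquad\gamma=T_a(\lambda),\qquad\kappa=\gamma+6+4\ln\lambda.$$

One run of the algorithm draws independent samples $S_1,\dots,S_\lambda$ and $W_1,\dots,W_R$ from $p$. It returns the uniform mixture $\mu$ of the strategies
$$x^s_v=\begin{cases}1&\text{if }v\in W_s,\\ \varphi\big(\kappa y_v+\sum_{i:v\in S_i}\alpha_i\big)&\text{otherwise.}\end{cases}$$
In the language of Lemma 2.1, the strategy $x^s$ gives rate $\infty$ to $W_s$, rate $\alpha_i$ to $S_i$, and a background rate $\kappa p_S$ to every set $S$.

For $R=1$ and $\varepsilon=0$ we can take $a(t)=\lambda/t^2$. The parameters are then simply $\alpha_i=\lambda/(i(i-1))$ and $\kappa=7+4\ln\lambda$.

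### 4.1 The Size

**Lemma 4.1.** *We have $\gamma\le\lambda$ and $\mathbb E|\mu|\le(c(a)+12+4\ln\lambda)\,k$.*

*Proof.* Since $a$ is non-increasing, $\varphi(a(t))\le c(a)/\lambda\le2/\sqrt\lambda\le1/2$ for all $t\ge\lambda$. Using $-\ln(1-q)\le q+q^2$ on $[0,1/2]$, we obtain
$$\gamma\le\Big(1+\frac2{\sqrt\lambda}\Big)\int_\lambda^\infty\varphi(a)\le\int_\lambda^\infty\varphi(a)+4\le2\sqrt\lambda+4\le\lambda.$$
For $i\ge2$ we have $\varphi(\alpha_i)\le\varphi(a(i-1))\le\int_{i-2}^{i-1}\varphi(a)$. Hence $\sum_i\varphi(\alpha_i)\le1+\int_0^\lambda\varphi(a)$.

By Lemma 2.1, $\mathbb E|x^s|\le\big(1+\sum_i\varphi(\alpha_i)+\kappa\big)k$. Substituting the two estimates proves the claim. ∎

### 4.2 The Value

The algorithm can only fail if the samples with the largest rates are poor for some objective. Suppose that a sample is poor with probability $\eta$. Then it is very unlikely that many more than $h=\lambda/\ln(1/\eta)$ samples are poor. For $R=1$ and $\varepsilon=0$, feasibility says that the remaining rates add up to at least $\lambda/h=\ln(1/\eta)$. This is the total rate needed to miss with probability at most $\eta$. The next proof carries out this argument at all levels of the objective at once.

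**Lemma 4.2.** *For every non-negative monotone submodular $f$, we have $f(\mu)\ge(1-\varepsilon)f(p)$ with probability at least $1-4\lambda e^{-\lambda}$.*

*Proof.* Let $\eta(z)=\Pr_{S\sim p}[f(S)\le z]$. For $j\in\{1,\dots,2\lambda\}$, call a set $S$ *$j$-poor* if $\eta(f(S))\le e^{-j}$. A sample from $p$ is $j$-poor with probability at most $e^{-j}$. Indeed, if $z^*$ is the largest value of $f$ on a $j$-poor set, this probability is at most $\eta(z^*)$.

Let $h_j$ be the number of indices $i$ for which $S_i$ is $j$-poor, and let $g_j$ be the corresponding number for the sets $W_s$. Consider the conditions
$$h_j\,(j-\ln\lambda)<\lambda\qquad\text{and}\qquad g_j<\max\{e^{2-j}R,\ \lambda\}.\tag{5}$$
The first can fail only if $j>\ln\lambda$ and $h_j\ge t:=\lceil\lambda/(j-\ln\lambda)\rceil$. This has probability at most $\lambda^te^{-jt}\le e^{-\lambda}$. The second fails only if $g_j\ge t':=\lceil\max\{e^{2-j}R,\lambda\}\rceil$. This has probability at most $(eRe^{-j}/t')^{t'}\le e^{-t'}\le e^{-\lambda}$. Hence (5) holds for all $j$ with probability at least $1-4\lambda e^{-\lambda}$, and we assume from now on that it does.

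Let $\nu(z)$ be the fraction of signals $s$ with $f(W_s)\le z$. Applying Lemma 2.1 to each $x^s$ gives $f(\mu)\ge\int_0^\infty(1-Q(z))\,dz$, where
$$Q(z)=\nu(z)\exp\Big(-\kappa(1-\eta(z))-\sum_{i:f(S_i)>z}\alpha_i\Big).$$
Since $f(p)=\int_0^\infty(1-\eta(z))\,dz$, it suffices to prove, for every $z\ge0$, that
$$Q\le\eta+\varepsilon(1-\eta).\tag{6}$$
Here and below we omit the argument $z$.

*Case 1: $\eta\ge1/\lambda$.* The convexity of $-\ln$ on $[1/\lambda,1]$ gives
$$\ln(1/\eta)\le(1-\eta)\frac{\ln\lambda}{1-1/\lambda}\le\kappa(1-\eta).$$
Hence $Q\le\eta$.

*Case 2: $\eta<1/\lambda$.* Let $h$ be the number of indices $i$ with $f(S_i)\le z$. If $h=0$, then $Q=0$ because $\alpha_1=\infty$. So let $h\ge1$.

Whenever $\eta\le e^{-j}$, every set of value at most $z$ is $j$-poor. Since (5) forces $h_{2\lambda}=0$, we must have $\eta>e^{-2\lambda}$. Choose $j\in\{1,\dots,2\lambda-1\}$ with $e^{-j-1}<\eta\le e^{-j}$. Then $h\le h_j$ and $\nu\le g_j/R$, so (5) gives
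$$\lambda/h>j-\ln\lambda\qquad\text{and}\qquad\nu\le\max\{e^{2-j},\ \lambda/R\}.$$

The rates $\alpha_i$ are non-increasing, and therefore
$$\sum_{i:f(S_i)>z}\alpha_i\ge\sum_{i>h}\alpha_i=\int_h^\lambda a.$$
From $\gamma\eta\le1$ and $1-\eta\ge1/2$ we get $\kappa(1-\eta)\ge\gamma+2+2\ln\lambda$. As $\gamma+\int_h^\lambda a=T_a(h)$, these bounds combine to
$$Q\le\frac{\nu\,e^{-T_a(h)}}{e^2\lambda^2}.$$

We always have $e^{-T_a(h)}\le1$. Feasibility also gives
$$e^{-T_a(h)}\le R\max\{e^{-\lambda/h},\varepsilon\}\le R\lambda\max\{e^{-j},\varepsilon\}.$$
Use the first bound if $\nu\le e^{2-j}$ and the second if $\nu\le\lambda/R$. In both cases,
$$\nu e^{-T_a(h)}\le\lambda^2\max\{e^{-j},\varepsilon\}\le e\lambda^2\max\{\eta,\varepsilon\}.$$
Thus $Q\le\max\{\eta,\varepsilon\}/e$, which implies (6) because $1-\eta\ge1/2$. ∎

**Theorem 4.3.** *Let $p$, $R$, $\varepsilon$, $\lambda$ and $a$ be as above. Let $f_1,\dots,f_m$ be non-negative monotone submodular functions, and suppose that $8\lambda^2me^{-\lambda}\le\delta<1$. Repeat the algorithm until*
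$$|\mu|\le(c(a)+13+4\ln\lambda)\,k.$$
*The expected number of runs is at most $2\lambda$. With probability at least $1-\delta$, the accepted mixture satisfies $f_i(\mu)\ge(1-\varepsilon)f_i(p)$ for all $i$.*

*Proof.* Let $K=c(a)+12+4\ln\lambda$. Since $\lambda\ge20$, we have $K+1\le2\sqrt\lambda+13+4\ln\lambda\le2\lambda$. By Lemma 4.1 and Markov's inequality, a run is accepted with probability at least $1/(K+1)\ge1/(2\lambda)$. By Lemma 4.2, the probability that some $f_i$ fails, conditioned on acceptance, is at most $2\lambda\cdot m\cdot4\lambda e^{-\lambda}\le\delta$. ∎

*Proof of Theorem 2.2.* The lower bound is Theorem 3.4. For the upper bound, let $\lambda\ge20$ be the least integer with $8\lambda^2me^{-\lambda}\le1/2$. Then $\ln m\le\lambda\le\ln m+O(\ln\ln m)$. Choose a feasible profile with
$$c(a)\le\Psi\big(\lambda,\ln R,\ln(1/\varepsilon)\big)+1\le\sqrt{\pi\lambda}+1\le2\sqrt\lambda.$$
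Apply Theorem 4.3 to an optimal lottery and the functions $\sigma_C$. Finally, use Lemma 2.4(2) to replace $\lambda$ by $\ln m$. ∎

**Computational Aspects.** The conversion uses only the marginals of $p$ and samples from $p$. It never evaluates an objective. It does need the lottery as input, and this cannot be avoided in general.

To see why, encode a Set Cover instance with $m$ elements as a bipartite network with arcs of weight 1, and let each element be a community. If a cover of size $k$ exists, then $\operatorname{opt}_{\mathcal P}=1$. In a node-based strategy $x$ of value 1, the nodes with $x_v=1$ yield a cover of size at most $|x|$. For every constant $\theta\in(0,1)$, approximating Set Cover within $\theta\ln m$ is NP-hard [6]. Hence it is NP-hard to find a lossless strategy with overhead $\theta\ln m$ from the network alone.

## 5 Evaluating the Trade-Offs

It remains to compute $\Psi$. The first step shows that larger tails imply larger cost, which is a form of majorization [8].

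**Lemma 5.1.** *Let $t_0\ge0$, and let $a,a'$ be profiles with $T_a(h)\ge T_{a'}(h)$ for all $h>t_0$. Then $\int_{t_0}^\infty\varphi(a)\ge\int_{t_0}^\infty\varphi(a')$.*

*Proof.* For every $\theta>0$,
$$\int_{t_0}^\infty\min\{a(t),\theta\}\,dt=\inf_{h>t_0}\big[\theta(h-t_0)+T_a(h)\big].$$
Indeed, every $h$ gives an upper bound, and the infimum is approached where the non-increasing function $a$ crosses the level $\theta$. If $a>\theta$ everywhere, both sides are infinite. Hence the left-hand side is at least as large for $a$ as for $a'$. Now integrate over $\theta$, using $\varphi(\alpha)=\int_0^\infty\min\{\alpha,\theta\}e^{-\theta}\,d\theta$. ∎

**Shared Randomness without Loss.**

**Lemma 5.2.** $\Psi(\lambda,b,\infty)=\int_0^{\lambda/b}\varphi(\lambda/t^2)\,dt$. *In particular,* $\Psi(\lambda,0,\infty)=\sqrt{\pi\lambda}$.

*Proof.* Consider the profile that equals $\lambda/t^2$ for $t\le\lambda/b$ and vanishes afterwards. Its tail is $\max\{\lambda/h-b,0\}$. It is therefore feasible, and no feasible profile has a smaller tail at any point. By Lemma 5.1 it is optimal. ∎

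This proves parts 1 and 2 of Corollary 2.3. Since $\varphi(\alpha)\le\alpha$, the integral is at least $\sqrt{\pi\lambda}-b$. So a signal with $\ln R=o(\sqrt{\ln m})$ leaves the leading term unchanged. For $b>0$, the integral also lies between $(\lambda/b)\varphi(b^2/\lambda)$ and $\lambda/b$. So the overhead is $(1+o(1))\ln m/\ln R$ whenever $\sqrt{\ln m}\ll\ln R\ll\ln m/\ln\ln m$.

**Loss without Shared Randomness.**

**Lemma 5.3.** *For $0<d<\infty$,*
$$\Psi(\lambda,0,d)=\inf_{u\ge\lambda/d}g(u),\qquad\text{where}\quad g(u)=u\,\varphi(d/u)+\int_u^\infty\varphi(\lambda/t^2)\,dt.$$
*This value equals $d$ if $d\le\sqrt{2\lambda}$ and is smaller than $d$ otherwise.*

*Proof.* Let $t_0=\lambda/d$. For $u\ge t_0$, let $a^u$ equal $d/u$ on $(0,u]$ and $\lambda/t^2$ afterwards. This is a profile of cost $g(u)$. Its tail is $\lambda/h$ for $h\ge u$ and $d-(d/u)(h-t_0)$ for $h\le u$. The linear piece is at least $d$ on $(0,t_0]$, and on $[t_0,u]$ it is a chord of the convex function $\lambda/h$. Hence $a^u$ is feasible.

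Conversely, let $a$ be feasible. Then $\rho:=a(t_0)$ is positive, because $T_a(t_0)\ge d$. Put $u=\max\{t_0,d/\rho\}$. On $(0,t_0]$ we have $a\ge\rho\ge a^u$. For $h\ge u$ we have $T_a(h)\ge\lambda/h=T_{a^u}(h)$. If $t_0<h<u$, then $\rho=d/u$, and so
$$T_a(h)\ge T_a(t_0)-\rho(h-t_0)\ge T_{a^u}(h).$$
Lemma 5.1 now gives $c(a)\ge g(u)$, which proves the formula.

Finally, $g(u)\to d$ as $u\to\infty$. With $w=d/u$ we have $g'(u)=e^{-\lambda w^2/d^2}-(1+w)e^{-w}$. This has the same sign as
$$\frac{w-\ln(1+w)}{w^2}-\frac\lambda{d^2}.$$
The first term is below $1/2$ for all $w>0$ and tends to $1/2$ as $w\to0$. If $d^2\le2\lambda$, then $g$ decreases to its limit $d$. If $d^2>2\lambda$, then $g$ is eventually strictly increasing and therefore takes values below $d$. ∎

The substitution $u\mapsto\sqrt\lambda\,u$ shows that $\Psi(\lambda,0,s\sqrt\lambda)=\sqrt\lambda\,\psi(s)$. For part 3 of Corollary 2.3, only the limit of $\psi$ remains.

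Let $\lambda=1$ and $d=s\ge\pi$. If $u\le\sqrt s$, then
$$g(u)\ge\varphi(\sqrt s)\Big(u+\int_u^\infty\varphi(1/t^2)\,dt\Big)\ge\varphi(\sqrt s)\sqrt\pi.$$
If $u\ge\sqrt s$, then $g(u)\ge u\varphi(s/u)\ge\sqrt s\,\varphi(\sqrt s)$, because $u\varphi(s/u)$ increases with $u$. Together with Lemma 2.4(1), this gives $\varphi(\sqrt s)\sqrt\pi\le\psi(s)\le\sqrt\pi$, and the corollary follows.

## 6 Conclusion

Independent coins can replace any seeding lottery without harming any of $m$ communities, provided the expected budget grows by a factor of $\sqrt{\pi\ln m}+O(\ln\ln m)$. On directed IC networks this is optimal, including the leading constant. The same one-dimensional problem describes how the factor falls when the nodes share randomness or a small loss is accepted.

These are asymptotic worst-case results. For moderate $m$ the additive term dominates our upper bound, and we do not know whether it can be reduced to a constant. Our lower bounds rely on relays that listen to many sources at once, which the Linear Threshold model does not allow. We leave open whether a constant overhead suffices in that model.
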